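\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ind}{\mathbf{1}}

\title{Gating Instead of Multiplying:\\
A Short Proof of the Error Bound for DP-DeepSets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-DeepSets is a hypernetwork that turns a private dataset into model
parameters through one noisy average. Nishikawa, Takakura and Hasegawa (2026)
bounded its error in linear regression using deep multiplication networks,
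random matrix estimates and chaining. We give a short, self-contained proof
that needs none of these tools. A pair of ReLU units recovers each regression
coefficient by letting the label through when the corresponding input is
positive, and one elementary maximal inequality handles sampling both within
and across datasets. The bound also improves: up to logarithms, its terms
$d^2/\sqrt M$ and $k^3/(\epsilon N)^2$ become $d^2/M$ and
$k^2/(\epsilon N)^2$. In addition, we derive the accompanying lower bound for
DP-SGD from rotation invariance, for every learning rate and number of steps.
\end{abstract}

\section{Introduction}

Gradient methods such as DP-SGD \citep{abadi} achieve differential privacy (DP)
by perturbing all parameters at every step. \citet{nth} proposed an
alternative, \emph{DP-DeepSets}, in which a network trained on public datasets
reads the parameters off a noisy summary of the private one. Their main theorem
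bounds the error of this network in $d$-dimensional linear regression, given
$M$ public datasets of size $N$ and a summary of dimension $k$.

Their proof has three parts. The first controls the parameter error on the
public datasets, through covariance concentration, a small-ball bound for the
least singular value and Bernstein's inequality. The second passes to a new
dataset by symmetrization and Dudley's integral. The third builds a network of
logarithmic depth that approximates the products of labels and inputs. Since
the underlying model is linear, one may ask:
\begin{center}
\emph{Does the guarantee for DP-DeepSets follow from elementary moment
calculations alone?}
\end{center}

We show that it does. We keep the three-part outline and the idea of estimating
only the first $k$ coefficients, and we change the arguments in three ways.
First, \emph{the network does not multiply}. If $t$ is the $i$-th input
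coordinate, then $y\ind\{t>0\}$ has mean proportional to the $i$-th
coefficient, and two ReLU units approximate this gate. Second, \emph{both
uniform estimates are one-sided}. We only need empirical averages not to fall
far below a fixed fraction of their means, which follows from Jensen's
inequality on a grid. Third, \emph{the opposite inequality is needed for just
one network}. That network is an average, so deleting one example makes it
independent of that example at little cost.

This paper makes two contributions.
\begin{enumerate}
\item We prove the main theorem of \citet{nth}, for the same estimator and with
a smaller bound (Theorem~\ref{thm:upper}). The proof uses no external
approximation or concentration theorem.
\item We give a separate short proof of their lower bound for DP-SGD, under
fewer hypotheses (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Related work}
The only earlier proofs of these two bounds that we know are those of
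\citet{nth}, whose architecture builds on DeepSets \citep{zaheer}. Networks
that map datasets to estimates are also analyzed by \citet{rodder},
\citet{liyang} and \citet{jiang}. In particular, \citet{liyang} obtain fast
rates in the number of datasets from a finite net and a Bernstein condition,
and \citet{jiang} relate DeepSets to the generalized method of moments. Those
networks are trained against the true parameter. Here it is unobserved, and the
loss reuses the examples that the network receives as input.

The general techniques below are classical. Exponential moments over a finite
set give fast rates in \citet{barron}, \citet{zhang} and \citet{mehta}, and
Lemma~\ref{lem:grid} is a version of that argument. That fourth moments control
the lower tail of a sample covariance is known from \citet{oliveira}, among
others. Lipschitz estimates in the weights of a network appear in \citet{sh}
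and are also used by \citet{nth}. Estimating a slope by splitting the inputs
into two groups goes back to \citet{wald}, and deleting one example is the
stability argument of \citet{bousquet}.

Lower bounds for rotation invariant algorithms were developed by \citet{ng}
and, for noisy linear regression, by \citet{warmuth}. We combine their
principle with the hypercube method of \citet{assouad} and an information bound
for the clipped trajectory. The original proof instead solves the unclipped
recursion and bounds the probability that clipping occurs.

\section{Background}

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max\{t,0\}$. The map
$\clip_C$ is the projection onto the ball of radius $C$ about the origin; it is
$1$-Lipschitz. A dataset $p_{1:N}$ consists of $N$ examples
$p_n=(x_n,y_n)\in\R^d\times\R$.

\subsection{DP-DeepSets and Its Training}

The class $\Phi=\Phi(L,W,B,C,D)$ consists of the maps
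\[
\phi(p_{1:N},\xi)=\clip_F\circ\,\phi_2\Big(\xi+\frac1N\sum_{n=1}^N
\clip_C(\phi_1(p_n))\Big).
\]
The encoder $\phi_1:\R^{d+1}\to\R^D$ and the decoder $\phi_2:\R^D\to\R^d$ each
have $L$ affine layers separated by ReLUs, with all layer dimensions at most
$W$ and all weights and biases in $[-B,B]$. The radius $F$ is a constant, and
$\xi\sim\cN(0,s^2I_D)$ is independent privacy noise. Given $M$ public datasets,
each with its own noise vector, $\hat\phi$ is any measurable minimizer over
$\Phi$ of
\begin{equation}\label{eq:erm}
\frac1M\sum_{m=1}^M\frac1N\sum_{n=1}^N
\Big(\phi(p^{(m)}_{1:N},\xi^{(m)})^\top x^{(m)}_n-y^{(m)}_n\Big)^2 .
\end{equation}

\subsection{DP-SGD}

The baseline starts from $\omega_0=0$ and performs the full-batch updates
\begin{equation}\label{eq:sgd}
\omega_t=\omega_{t-1}-\frac\eta N\Big\{\sum_{n=1}^N
\clip_C\big((\omega_{t-1}^\top x_n-y_n)x_n\big)+\xi_t\Big\},
\qquad t=1,\dots,T,
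\end{equation}
with independent noise vectors $\xi_t\sim\cN(0,\sigma^2I_d)$.

\section{Theoretical Analysis: Linear Regression Revisited}

We use the model of \citet{nth}. Each dataset, public or private, is generated
independently as follows. A parameter $w$ is drawn uniformly from
$\prod_{i=1}^d[-\alpha_i,\alpha_i]$. Given $w$, the examples are i.i.d.\ copies
of $(x,y)$ with $y=w^\top x+z$, where $x$ is uniform on
$\sqrt d\,\mathbb S^{d-1}$ and $z\sim\cN(0,1)$ is independent of $x$.

\begin{assumption}\label{ass}
There are constants $\underline\alpha,\overline\alpha>0$ and $\gamma>1/2$ with
$\underline\alpha\le i^\gamma\alpha_i\le\overline\alpha$ for all $i$. The
output radius satisfies $F\ge\|\alpha\|$.
\end{assumption}

This assumption is in force throughout. The condition on $F$ is left implicit
by \citet{nth}, and it is necessary: otherwise the error is at least
$\E(\|w\|-F)_+^2>0$ for all $M$ and $N$. Constants in our conclusions depend
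only on $F,\underline\alpha,\overline\alpha,\gamma$ and the constants implied
in the hypotheses.

\subsection{Upper Bound for DP-DeepSets}

For $\epsilon>0$ and $\delta\in(0,1)$, put
$\rho=\epsilon N/\log\delta^{-1}$ and $\Lambda=\log(e+N+\rho+\delta^{-1})$.
In the usual range $\epsilon\le1$, $\delta\le1/2$, we have
$\Lambda\lesssim\log(N/\delta)$. Appendix~\ref{app:upper} proves the following
theorem.

\begin{theorem}\label{thm:upper}
Fix $k\in\{1,\dots,d\}$ and suppose that
\[
L\simeq\log(d\rho),\quad 2d\le W\lesssim d,\quad B\simeq d\rho,\quad D=k,\quad
C\simeq k\vee\log\rho,\quad s^2\simeq\frac{C^2\log\delta^{-1}}{\epsilon^2N^2}.
\]
Then, averaging over the training data and a new triple $(w,p_{1:N},\xi)$,
\[
\E\|\hat\phi(p_{1:N},\xi)-w\|^2\lesssim
\Lambda^3\Big[\frac{d^2\log(eM)}{M}+\frac dN+\frac{k^2}{\epsilon^2N^2}\Big]
+\int_k^d\frac{\mathrm dt}{t^{2\gamma}} .
\]
\end{theorem}

Since $\log(eM)\le2\sqrt M$ and $k^2\le k^3$, this implies the bound of
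\citet[Section~4.1]{nth}, which is
\[
\frac{d^2}{\sqrt M}+\frac dN+\frac{k^3}{\epsilon^2N^2}
+\int_k^d\frac{\mathrm dt}{t^{2\gamma}}
\]
times a polylogarithmic factor. The hyperparameters are theirs. The inequality
$W\ge2d$ only makes the constant in $W\simeq d$ explicit; their construction
uses width $6d$. We save a factor of $k$ because our encoder is scaled to fill
the clipping ball, so the decoder can scale the noise down.

\subsection{Lower Bound for DP-SGD}

The second theorem is independent of the first and is proved in
Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For all $N,T\ge1$ and $\eta,C,\sigma>0$, the iteration \eqref{eq:sgd} satisfies
\[
\E\|\omega_T-w\|^2\gtrsim\min\Big\{1,\ \frac dN+\frac{d\sigma^2}{TN^2}\Big\}.
\]
In particular, if $N\ge d$, $C\gtrsim d$ and
$\sigma^2\simeq C^2T\log(\delta^{-1})/\epsilon^2$, then
\[
\E\|\omega_T-w\|^2\gtrsim\frac dN+
\min\Big\{\frac{d^3\log\delta^{-1}}{\epsilon^2N^2},1\Big\}.
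\]
\end{theorem}

The last display is the bound of \citet[Section~4.2]{nth}. Their proof also
takes $N\ge d$, and it further requires $\eta<1$ and a sample size that grows
with $T$.

\paragraph{Comparison of the rates}
Let $\epsilon N\ge1$, $M\ge dN$ and
$k=\min\{d,\lceil(\epsilon N)^{2/(2\gamma+1)}\rceil\}$. Up to logarithms,
Theorem~\ref{thm:upper} gives the error
$d/N+(\epsilon N)^{-(2\gamma-1)/(\gamma+1/2)}$. The original rate has
$\gamma+1$ in place of $\gamma+1/2$, and its first term reaches $d/N$ only at
$M=d^2N^2$. For fixed $\epsilon,\delta$ and $N\simeq d^{1+\zeta}$ with
$0<\zeta<1/2$, we recover the separation found by \citet{nth}: the error of
DP-DeepSets vanishes as $d\to\infty$, while that of DP-SGD with $C\gtrsim d$
does not.

\section{Conclusion}

The guarantee for DP-DeepSets follows from a two-unit gate and a maximal
inequality applied twice. The lower bound for DP-SGD follows from symmetry and
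the Gaussian form of its updates.

\paragraph{Limitations and Future Work}
Like the original theorem, ours concerns an exact minimizer of the training
loss. The gate relies on the symmetry of the inputs under coordinate sign
changes, so correlated inputs would need a different construction. We have not
optimized the logarithmic factors.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use two elementary facts from Appendix~\ref{app:aux}: a maximal inequality
(Lemma~\ref{lem:grid}) and moment bounds for $x$ (Lemma~\ref{lem:sphere}).

The squared error never exceeds $4F^2$, and the claimed bound is at least a
constant times $d/N+s^2/C^2+\rho^{-2}$. We may therefore assume that $d\le N$,
that $s\le C$, and that $\rho$ exceeds a large constant. Hence, throughout this
appendix,
\begin{equation}\label{eq:standing}
d\le N,\qquad L\ge2,\qquad B\ge d\vee2500,\qquad 1\vee s\le C\le B .
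\end{equation}

For a triple $Z=(w,p_{1:N},\xi)$ and a vector $h\in\R^d$, define
\[
h_\phi=\phi(p_{1:N},\xi)-w,\qquad
\cE(h)=\frac1N\sum_{n=1}^N\big\{(h^\top x_n)^2-2z_nh^\top x_n\big\}.
\]
Note that $\|h_\phi\|\le2F$. A superscript $(m)$ refers to the $m$-th public
triple. The objective \eqref{eq:erm} equals
$\frac1M\sum_m\cE^{(m)}(h^{(m)}_\phi)$ plus the mean of the $(z_n^{(m)})^2$,
which does not involve $\phi$. We also fix the constant $a=1/(4+6F^2)$.

\subsection{From the Training Loss to the Empirical Error}

The first lemma is uniform in $h$, so it applies to vectors computed from the
dataset itself.

\begin{lemma}\label{lem:within}
$\displaystyle\E\sup_{\|h\|\le2F}\Big\{\frac14\|h\|^2-\cE(h)\Big\}
\lesssim\Delta_1:=\frac{d\log(eN)}N$.
\end{lemma}

\begin{proof}
Put $t=h^\top x$ and $g_h(x,z)=a(\|h\|^2/4-t^2+2zt)$. Integrate out $z$, and
then use $e^{-u}\le1-u+u^2/2$ for $u\ge0$ and Lemma~\ref{lem:sphere}:
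\[
\E e^{-at^2+2azt}=\E e^{-(a-2a^2)t^2}\le\E e^{-at^2/2}
\le1-\frac a2\|h\|^2+\frac{3a^2}8\|h\|^4\le1-\frac a4\|h\|^2 .
\]
Thus $\E e^{g_h}\le1$. Moreover, $\|\nabla_hg_h\|_1\lesssim d^{3/2}(1+|z|)$ on
the ball $\|h\|\le2F$. Lemma~\ref{lem:grid}, applied to the $N$ examples, gives
the claim because $d\le N$.
\end{proof}

\subsection{From the Empirical Error to the Test Error}

We now apply the same inequality to the $M$ datasets. For a fixed $\phi$, let
$R(\phi)=\E\|h_\phi\|^2$.

\begin{lemma}\label{lem:across}
$\displaystyle\E\sup_{\phi\in\Phi}\Big\{\frac12R(\phi)-\frac1M\sum_{m=1}^M
\|h_\phi^{(m)}\|^2\Big\}\lesssim\Delta_2:=\frac{L^2W^2\log(WBMN)}M$.
\end{lemma}

\begin{proof}
Put $g_\phi(Z)=a(R(\phi)/2-\|h_\phi\|^2)$. Since $a\|h_\phi\|^2\le1$ and
$e^{-u}\le1-u/2$ on $[0,1]$, we have $\E e^{g_\phi}\le1$.

It remains to find a Lipschitz constant. After padding with zeros, $\Phi$ is
parametrized by a cube $[-B,B]^Q$ with $Q\le4LW^2$. Let the parameters of
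$\phi$ and $\phi'$ differ by at most $t$ in each entry. Corresponding affine
layers $\ell,\ell'$ satisfy
\[
\|\ell(u)\|\le WB(1+\|u\|),\qquad
\|\ell(u)-\ell'(u')\|\le WB\|u-u'\|+Wt(1+\|u\|).
\]
ReLU, clipping and averaging preserve upper bounds on norms and on distances.
Adding $\xi$ preserves distances and increases norms by at most $\|\xi\|$. Set
$S=1+\|\xi\|+\sum_n\|p_n\|$. By induction, corresponding activations $u_j,u_j'$
after $j$ of the $2L$ layers obey
\[
1+\|u_j\|\le(2WB)^jS,\qquad \|u_j-u_j'\|\le t(2WB)^jS .
\]
Hence $|g_\phi-g_{\phi'}|\le4Ft(2WB)^{2L}(S+\E S)$. Finally,
$\E S\lesssim(N+s)\sqrt d\lesssim WBN$ by \eqref{eq:standing}, and
Lemma~\ref{lem:grid} gives the claim.
\end{proof}

\subsection{A Shallow Network with Small Training Loss}

\begin{lemma}\label{lem:gate}
There is a deterministic $\phi^*\in\Phi$ such that
\[
\E\,\cE(h_{\phi^*})\lesssim\Delta_3:=\frac dN+\frac1{B^2}
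+\frac{k^2s^2\log^2B}{C^2}+\sum_{i>k}\alpha_i^2 .
\]
\end{lemma}

\begin{proof}
We condition on $w$ throughout. By Lemma~\ref{lem:sphere}, we have
$\E y^2\lesssim1$, $\E e^{|y|}\le\E(e^y+e^{-y})\lesssim1$ and
$\mu:=\E(e_1^\top x)_+\ge1/3$.

\paragraph{The network}
Let $\tau=2\sqrt k\log B$ and
\[
\psi(b,y)=\frac{(b+y)_+-(b-y)_+}2,\qquad
q_0(x,y)=\big(\psi(Be_i^\top x,y)\big)_{i\le k},\qquad q=\clip_\tau\circ\,q_0 .
\]
Take $\phi_1=\frac C\tau q_0$ and
$\phi_2(u)=\frac\tau{\mu C}(u_+-(-u)_+,\,0)\in\R^k\times\R^{d-k}$. Each has one
hidden layer of $2k\le W$ units. Hidden activations are nonnegative, so
inserting identity layers raises the depth to $L$. The weights are admissible,
since \eqref{eq:standing} gives $C/\tau\le B$ and
$\tau/(\mu C)\le6\sqrt B\log B\le B$. The resulting network is
\begin{equation}\label{eq:star}
\phi^*(p_{1:N},\xi)=\clip_F\Big(\frac1{\mu N}\sum_{n=1}^Nq(p_n)
+\frac{\tau}{\mu C}\,\xi,\ 0\Big).
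\end{equation}

\paragraph{Its estimation error}
The function $\psi(b,\cdot)$ is odd, with slope $\ind\{b>0\}$ on $|y|<|b|$ and
slope $1/2$ on $|y|>|b|$. Therefore $\|q_0\|\le\sqrt k|y|$, and the slope at
$y$ differs from $\ind\{b>0\}$ by at most $|y|/|b|$. Fix $i\le k$, and put
$t=e_i^\top x$ and $y'=y-w_it$. Integrating the slope from $y'$ to $y$ gives
\[
\big|\psi(Bt,y)-\psi(Bt,y')-w_it_+\big|\le\frac{|w_i|\,(|y|+|y'|)}B .
\]
Given $t$, the variable $y'$ is symmetric, so $\E\psi(Bt,y')=0$. As
$\E|y|+\E|y'|\lesssim1$, we obtain $\|\E q_0-\mu w_{1:k}\|\lesssim1/B$.
Clipping adds a bias of the same order, because $u_+\le e^u$ and $k\le B$ give
\[
\E\|q-q_0\|\le\sqrt k\,\E(|y|-2\log B)_+\le\sqrt k\,B^{-2}\,\E e^{|y|}
\lesssim1/B .
\]
The outer clip in \eqref{eq:star} cannot increase the distance to $w$, and
$\E\|q\|^2\lesssim k$. The bias--variance decomposition now yields
\begin{equation}\label{eq:risk}
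\E\|h_{\phi^*}\|^2\lesssim\frac1{B^2}+\sum_{i>k}w_i^2+\frac kN
+\frac{k\tau^2s^2}{C^2}\lesssim\Delta_3 .
\end{equation}

\paragraph{Its training loss}
Write $h=h_{\phi^*}$, and define $h'$ in the same way with the term $q(p_1)$
deleted from \eqref{eq:star}. Then $h'$ is independent of $(x_1,z_1)$, and
$\|h-h'\|\le3\sqrt d\,|y_1|/N$. In particular, $r=(h-h')^\top x_1$ satisfies
$|r|\le3d|y_1|/N$. By exchangeability of the examples and $d\le N$,
\[
\E\,\cE(h)=\E\big[(x_1^\top h'+r)^2-2z_1r\big]
\le2\E\|h'\|^2+2\E\big[r^2+|z_1r|\big]\lesssim\E\|h\|^2+\frac dN .
\]
Together with \eqref{eq:risk}, this proves the lemma.
\end{proof}

\subsection{Finishing the Proof}

Apply, in order, Lemma~\ref{lem:across}, Lemma~\ref{lem:within} on each public
dataset, the minimality of $\hat\phi$, and Lemma~\ref{lem:gate}:
\begin{align*}
\E R(\hat\phi)
&\le2\,\E\frac1M\sum_m\|h_{\hat\phi}^{(m)}\|^2+O(\Delta_2)
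\le8\,\E\frac1M\sum_m\cE^{(m)}(h_{\hat\phi}^{(m)})+O(\Delta_1+\Delta_2)\\
&\le8\,\E\,\cE(h_{\phi^*})+O(\Delta_1+\Delta_2)
\lesssim\Delta_1+\Delta_2+\Delta_3 .
\end{align*}
Since $d\le N$, both $L$ and $\log(WBN)$ are $O(\Lambda)$. Hence
$\Delta_1\lesssim\Lambda d/N$ and $\Delta_2\lesssim\Lambda^3d^2\log(eM)/M$. In
$\Delta_3$, we substitute
\[
\frac1{B^2}\lesssim\frac{\Lambda^2}{\epsilon^2N^2},\qquad
\frac{s^2\log^2B}{C^2}\lesssim\frac{\Lambda^3}{\epsilon^2N^2},\qquad
\sum_{i>k}\alpha_i^2\le\overline\alpha^2\int_k^d\frac{\mathrm dt}{t^{2\gamma}} .
\]
Theorem~\ref{thm:upper} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For any fixed $w\in\R^d$, let $P_w$ be the law of $\omega_T$. Put
$V_i(w)=\E_w(e_i^\top\omega_T-w_i)^2$ and $V=\sum_iV_i$. Applying one
orthogonal matrix to $w$, all $x_n$ and all $\xi_t$ applies it to every
iterate. Hence \emph{$V(w)$ depends only on $\|w\|$}.

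\paragraph{Information in the trajectory}
Let $X$ be the matrix with rows $x_n^\top$. We claim that
\begin{equation}\label{eq:kl}
\mathrm{KL}(P_w\,\|\,P_{w+v})\le\frac J2\|v\|^2,\qquad
J:=\min\Big\{N,\ \frac{TN\,\E\|X\|_\op^2}{\sigma^2}\Big\}.
\end{equation}
The laws of the two datasets have divergence $N\|v\|^2/2$, which gives the
first bound by data processing. For the second, condition on $X$, $z_{1:N}$ and
the past iterates. The $n$-th clipped gradient is $x_n$ times a $1$-Lipschitz
function of $w^\top x_n$. The gradient sums under $w$ and $w+v$ thus differ by
$X^\top c$ for some $c$ with $\|c\|\le\|Xv\|$. Each update is Gaussian, so the
chain rule bounds the divergence by $T\,\E[\|X\|_\op^2\|Xv\|^2]/(2\sigma^2)$.
This expectation is a rotation invariant quadratic form in $v$ with trace
$Nd\,\E\|X\|_\op^2$, which proves \eqref{eq:kl}.

The unit sphere has a $1/2$-net of at most $5^d$ points, and
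$\|X\|_\op\le2\max_u\|Xu\|$ over this net. Jensen's inequality and
Lemma~\ref{lem:sphere} give
\begin{equation}\label{eq:op}
\E\|X\|_\op^2\le16\log\sum_u\E e^{\|Xu\|^2/4}\le16\log(5^d2^{N/2})
\lesssim N+d .
\end{equation}

\paragraph{A hypercube on the sphere}
Let $\beta^2\le1/(4J)$. By \eqref{eq:kl} and Pinsker's inequality
$\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the laws $P_w$ and $P_{w-2\beta e_i}$
share mass at least $1/2$. Since $u^2+(u+2\beta)^2\ge2\beta^2$ for all $u$,
\begin{equation}\label{eq:pair}
V_i(w)+V_i(w-2\beta e_i)\ge\beta^2\qquad\text{for all $w$ and $i$.}
\end{equation}
If $d\ge2$, fix $w$ and take $\beta^2=\min\{\|w\|^2/d,\,1/(4J)\}$. The
$2^{d-1}$ points
\[
\big(\pm\beta,\dots,\pm\beta,\sqrt{\|w\|^2-(d-1)\beta^2}\,\big)
\]
all have risk $V(w)$. Averaging \eqref{eq:pair} over them and summing over
$i<d$ gives $V(w)\ge(d-1)\beta^2/2$. Under the prior, $\|w\|\ge\alpha_1/2$ with
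probability at least $1/2$. If $d=1$, take
$\beta^2=\min\{\alpha_1^2/4,\,1/(4J)\}$ and integrate \eqref{eq:pair} over
$w\in[0,\alpha_1]$ to get $\E V(w)\ge\beta^2/4$. In both cases, \eqref{eq:op}
yields
\[
\E V(w)\gtrsim\min\Big\{1,\frac dJ\Big\}
\gtrsim\min\Big\{1,\ \frac dN+\frac{d\sigma^2}{TN(N+d)}\Big\}.
\]
The right side equals $1$ when $N<d$, and otherwise $N+d\le2N$. This proves the
first assertion, and the second follows by substitution. \qed

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma turns a pointwise exponential moment into a uniform bound.

\begin{lemma}\label{lem:grid}
Let $Z,Z_1,\dots,Z_n$ be i.i.d., and let $\Theta\subset[-b,b]^Q$ be nonempty.
Suppose that for all $\theta,\theta'\in\Theta$,
\[
\E e^{g_\theta(Z)}\le1,\qquad
|g_\theta(Z)-g_{\theta'}(Z)|\le K(Z)\|\theta-\theta'\|_\infty,
\]
where $\E K(Z)\le\kappa$ for some $\kappa\in(0,\infty)$. Then
\[
\E\sup_{\theta\in\Theta}\sum_{j=1}^ng_\theta(Z_j)\le1+Q\log(1+2nb\kappa).
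\]
\end{lemma}

\begin{proof}
Cut the cube into $\lceil2nb\kappa\rceil^Q$ cells of side at most
$1/(n\kappa)$. Let $\Theta_0$ contain one point of $\Theta$ from each cell that
meets $\Theta$. Restricting the supremum to $\Theta_0$ lowers it by at most
$\sum_jK(Z_j)/(n\kappa)$, whose mean is at most $1$. By Jensen's inequality and
independence,
\[
\E\max_{\theta\in\Theta_0}\sum_jg_\theta(Z_j)
\le\log\sum_{\theta\in\Theta_0}\big(\E e^{g_\theta(Z)}\big)^n
\le\log|\Theta_0| .\qedhere
\]
\end{proof}

The second lemma compares the sphere with a Gaussian.

\begin{lemma}\label{lem:sphere}
Let $t=v^\top x$, where $\|v\|=1$ and $x$ is uniform on
$\sqrt d\,\mathbb S^{d-1}$. For every $\lambda\in\R$,
\[
\E t^2=1,\qquad \E t^4\le3,\qquad \E e^{\lambda t}\le e^{\lambda^2/2},\qquad
\E e^{t^2/4}\le\sqrt2,\qquad \E t_+\ge\tfrac13 .
\]
\end{lemma}

\begin{proof}
A standard Gaussian vector can be written as $rx$, where $r\ge0$ is independent
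of $x$ and $\E r^2=1$. Thus $rt\sim\cN(0,1)$, and $\E t^2=1$. The odd moments
of $t$ vanish, and its even moments are at most the Gaussian ones because
$\E r^{2j}\ge1$. Expanding the exponentials gives the three upper bounds.
Finally, $\E r\le1$ gives $\E t_+\ge\E(rt)_+=1/\sqrt{2\pi}>1/3$.
\end{proof}

\end{document}
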